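\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tq}{\tilde q}
\newcommand{\tr}{^{\mathsf T}}

\title{A First-Moment Analysis of Adversarial Multi-dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Gajane (2024) for adversarial multi-dueling bandits. In this problem, a learner plays $m$ arms from a set of $K$ in each of $T$ rounds and sees only the winner. The theorem states that the algorithm MiDEX has expected Borda regret $O((K\log K)^{1/3}T^{2/3})$. We prove it for the same algorithm, with the same parameters and the same constant. The proof rests on the observation that, with these parameters, MiDEX performs the original EXP3 update on a reward in $[-1,1]$. Consequently, only first moments need to be computed. The argument is self-contained and uses no external regret bound.
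\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a learner repeatedly chooses an arm and receives a numerical reward. \emph{Dueling bandits} replace the reward by the outcome of a comparison between two arms, and \emph{multi-dueling bandits} allow $m\ge2$ arms to be compared at once. Preferences are called \emph{adversarial} when they can change arbitrarily between rounds.

\citet{gajane2024} formulated the adversarial multi-dueling problem and proposed the algorithm MiDEX for it. The main theorem of that article bounds the expected regret of MiDEX against a Borda winner. Its proof passes to shifted Borda scores through three propositions, establishes seven lemmas on the feedback, the sampling and the score estimates, and then invokes the second-order regret bound for exponential weights. In this article, we reach the same theorem by a more direct route.

\subsection*{Our Contributions}
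\begin{itemize}
\item We observe that one of the two importance weights in MiDEX can be absorbed into a bounded reward, which leaves the update of EXP3. The quadratic term in the analysis is then bounded by a linear one along every trajectory, so no second-moment estimate is needed.
\item We derive the theorem from two short lemmas, both proved in full. One counts pairs of positions and the other telescopes a logarithm. We work with the Borda scores themselves throughout.
\item The proof requires neither unbiased nor nonnegative score estimates. This also closes two small gaps in the original argument (Section~\ref{sec:compare}).
\end{itemize}

\section{Related Work}
The closest analyses are those of \citet{gajane2024} and \citet{saha2021}. The latter introduced Borda regret for general adversarial dueling bandits ($m=2$), together with the algorithm Dueling-EXP3 on which MiDEX is based. Their proof is the shortest earlier one that we know for $m=2$. It combines a quoted bound for exponential weights with four lemmas on estimates of the shifted Borda score, including a second-moment bound. Both articles also give $\Omega(K^{1/3}T^{2/3})$ lower bounds, which we do not revisit.

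The pairwise-subset choice model is due to \citet{saha2018}. So is its simulation by a duel between two random positions, which they and \citet{gajane2024} use for lower bounds. In this article, we use that simulation for the upper bound. More recently, \citet{akash2026} wrote the feedback as an affine function of the pairwise preference with slope at least $1/2$, and obtained a reduction to dueling bandits for Condorcet regret. Their algorithm for Borda regret also handles stochastic preferences. It falls back on the MiDEX estimator, and its adversarial bound has an additional $K\sqrt{T\log KT}$ term.

Our potential argument is the one that \citet[Theorem~3.1]{auer2002} gave for EXP3. In particular, the idea of bounding the quadratic term by a linear one is theirs. \citet{gajane2015} adapted their proof to utility-based dueling bandits. What we add is the observation that it applies, with an absolute value inserted, to the doubly importance-weighted estimates of MiDEX.

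\section{Problem Setting}
There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$, and $T\ge1$ rounds. In round $t$, the learner plays a list $\cA_t=(\cA_t(1),\dots,\cA_t(m))$ of $m\ge2$ arms, with repetitions allowed, and is told which position won.

\subsection{Pairwise-subset Choice Model}
Matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$ for all $i,j$ are fixed in advance and hidden from the learner. Given the past and $\cA_t$, position $k\in[m]$ wins with probability
\begin{equation}\label{eq:model}
W_t(k\mid\cA_t)=\binom m2^{-1}\sum_{l\ne k}P_t\bigl(\cA_t(k),\cA_t(l)\bigr).
\end{equation}

\subsection{Performance Measure: Regret}
\begin{definition}[Borda Score]
In round $t$, arm $i$ has Borda score $b_t(i)=\frac1{K-1}\sum_{j\ne i}P_t(i,j)$.
\end{definition}

These scores lie in $[0,1]$. Their average over the $K$ arms is $1/2$, because $P_t(i,j)+P_t(j,i)=1$.

\begin{definition}[Regret]
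Fix an arm $i^*$ that maximizes $\sum_{t=1}^Tb_t(i)$. The regret is
\[
R_T=\sum_{t=1}^T\Bigl[b_t(i^*)-\frac1m\sum_{k=1}^mb_t\bigl(\cA_t(k)\bigr)\Bigr].
\]
\end{definition}

\section{The Algorithm and Performance Guarantee}
MiDEX \citep{gajane2024} has a learning rate $\eta>0$ and an exploration rate $\gamma\in(0,1]$. Round $t$ consists of the following steps.
\begin{enumerate}
\item Form the distributions
\[
\tq_t(i)=\frac{\exp\bigl(\eta\sum_{\tau<t}\hat s_\tau(i)\bigr)}{\sum_{j}\exp\bigl(\eta\sum_{\tau<t}\hat s_\tau(j)\bigr)},
\qquad q_t(i)=(1-\gamma)\,\tq_t(i)+\frac\gamma K,
\]
and draw $x_t$ and $y_t$ independently from $q_t$.
\item Play $\lceil m/2\rceil$ copies of one of $x_t,y_t$ and $\lfloor m/2\rfloor$ copies of the other. An independent fair coin decides which is which. Let $o_t$ be the arm in the winning position.
\item Transform the feedback into
\begin{equation}\label{eq:g}
g_t=\frac{\ind(o_t=x_t)-\frac{1-\rho}2}{\rho},
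\qquad\text{where}\quad
\rho=\begin{cases}\frac m{2(m-1)}&\text{for even }m,\\[4pt]\frac{m+1}{2m}&\text{for odd }m.\end{cases}
\end{equation}
\item Set $\hat s_t(x_t)=\dfrac{g_t}{K\,q_t(x_t)\,q_t(y_t)}$, and $\hat s_t(i)=0$ for $i\ne x_t$.
\end{enumerate}
The offset $\frac{1-\rho}2$ equals $\frac{m-2}{4(m-1)}$ for even $m$ and $\frac{m-1}{4m}$ for odd $m$. Thus $g_t$ is the quantity denoted $g(m,o_t,x_t)$ in the original description.

\begin{theorem}[{\citealp[Theorem~1]{gajane2024}}]\label{thm:main}
For $K\ge2$, $m\ge2$ and $T\ge1$, put
\[
m'=\sqrt{\frac32}+\sqrt{\frac23}\,\frac{(3m+1)^2}{4(m+1)^2},\qquad
\eta=\Bigl(\frac{2\log K}{T\sqrt K\,m'}\Bigr)^{2/3},\qquad
\gamma=\sqrt{\frac{3\eta K}2}.
\]
Then, against every sequence $P_1,\dots,P_T$, MiDEX has
\[
\bE[R_T]\le3.78\,(m')^{2/3}\,(K\log K)^{1/3}\,T^{2/3}.
\]
\end{theorem}

Since $(m')^2<75/8$, the coefficient $3.78\,(m')^{2/3}$ is below $8$ for every $m$. For small $T$ the formula can give $\gamma>1$, which is outside the range of the algorithm. We will see that the bound then holds for every learner.

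\section{Mathematical Analysis}
Let $\eta>0$ and $\gamma=\sqrt{3\eta K/2}\le1$. We write $\bE_t$ for expectation given the first $t-1$ rounds. The proof uses two lemmas, whose proofs are in the Appendix. The first describes the feedback.

\begin{lemma}\label{lem:feedback}
We always have $|g_t|\le3/2$. If $x_t=y_t$, then $g_t$ equals a constant $d$ that depends only on $m$. For $i\ne j$, we have $\bE_t[g_t\mid x_t=i,\,y_t=j]=P_t(i,j)$.
\end{lemma}

Lemma~\ref{lem:feedback} holds because $\rho$ is the fraction of pairs of positions that match a copy of $x_t$ with a copy of $y_t$.

Round $t$ changes only the weight of $x_t$, multiplying it by $e^{z_t}$ with $z_t=\eta\hat s_t(x_t)$. Since $\eta=2\gamma^2/(3K)$,
\begin{equation}\label{eq:z}
z_t=\frac{\eta\,g_t}{K\,q_t(x_t)\,q_t(y_t)}=\frac{\gamma}{K}\cdot\frac{r_t}{q_t(x_t)},
\qquad\text{where}\quad r_t=\frac{2g_t}3\cdot\frac{\gamma}{K\,q_t(y_t)}.
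\end{equation}
Here $|r_t|\le1$, by Lemma~\ref{lem:feedback} and $q_t(y_t)\ge\gamma/K$. This is the update that EXP3 makes after pulling $x_t$ and receiving the reward $r_t$. It gives the following inequality.

\begin{lemma}\label{lem:potential}
Along every trajectory,
\[
(1-\gamma)\sum_{t=1}^T\bigl(\ind(x_t=i^*)-\tq_t(x_t)\bigr)z_t\le\log K+\frac\gamma K\sum_{t=1}^T|z_t|.
\]
\end{lemma}

Lemma~\ref{lem:potential} is obtained by telescoping $\log\tq_t(i^*)$ and applying Eq.~\eqref{eq:z}.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Suppose first that $\gamma\le1$. Given the past, $(x_t,y_t)=(i,j)$ has probability $q_t(i)q_t(j)$, which cancels the same product in the denominator of $z_t$. Hence, by Lemma~\ref{lem:feedback},
\begin{equation}\label{eq:moments}
\bE_t|z_t|\le\frac{3\eta K}2,
\qquad
\bE_t\bigl[\ind(x_t=i)\,z_t\bigr]=\frac\eta K\bigl((K-1)\,b_t(i)+d\bigr).
\end{equation}
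The coefficients $\ind(i=i^*)-\tq_t(i)$ sum to zero over $i$, so $d$ cancels in
\[
\bE_t\bigl[\bigl(\ind(x_t=i^*)-\tq_t(x_t)\bigr)z_t\bigr]=\eta\,\frac{K-1}K\,\bigl(b_t(i^*)-\tq_t\tr b_t\bigr).
\]
Taking expectations in Lemma~\ref{lem:potential} therefore gives
\[
(1-\gamma)\sum_{t=1}^T\bE\bigl[b_t(i^*)-\tq_t\tr b_t\bigr]
\le\frac K{K-1}\Bigl(\frac{\log K}\eta+\frac{3\gamma T}2\Bigr)\le\frac{2\log K}\eta+3\gamma T.
\]
Both $x_t$ and $y_t$ have law $q_t$ and are independent of the coin. So the conditional expected regret in round $t$ is
\[
b_t(i^*)-q_t\tr b_t=(1-\gamma)\bigl(b_t(i^*)-\tq_t\tr b_t\bigr)+\gamma\bigl(b_t(i^*)-\tfrac12\bigr).
\]
The last term is at most $\gamma/2$, and summing over $t$ yields
\begin{equation}\label{eq:bound}
\bE[R_T]\le\frac{2\log K}\eta+\frac72\,\gamma T.
\end{equation}

It remains to substitute the parameters. They satisfy
\begin{equation}\label{eq:tuning}
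\frac{\log K}{\eta\,\gamma T}=\frac{m'}{\sqrt6}=\frac12+\frac13\Bigl(\frac{3m+1}{2m+2}\Bigr)^2\ge\frac12+\frac13\Bigl(\frac76\Bigr)^2>\frac78 .
\end{equation}
Thus $\frac72\gamma T\le4(\log K)/\eta$, and
\[
\bE[R_T]\le\frac{6\log K}\eta=3\cdot2^{1/3}\,(m')^{2/3}\,(K\log K)^{1/3}\,T^{2/3},
\]
where $3\cdot2^{1/3}<3.78$. Finally, if $\gamma>1$, then Eq.~\eqref{eq:tuning} gives $6(\log K)/\eta>T\ge R_T$, whatever the learner plays.
\end{proof}

\subsection{Varying $m_t$}
\citet{gajane2024} also allows a number of arms $m_t\ge2$ that is announced at the start of each round. Our proof of Eq.~\eqref{eq:bound} covers this case unchanged, because $m_t$ enters Eq.~\eqref{eq:moments} only through $d$, which cancels within the round. The parameters need not depend on the $m_t$ either. For $T\ge\frac32K\log K$, take $\gamma=\bigl(\frac{3K\log K}{2T}\bigr)^{1/3}$ and $\eta=\frac{2\gamma^2}{3K}$. Then $(\log K)/\eta=\gamma T$, and
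\[
\bE[R_T]\le\tfrac{11}2\,\gamma T\le6.3\,(K\log K)^{1/3}\,T^{2/3}.
\]

\subsection{Comparison with the Original Proof}\label{sec:compare}
We write G1, \dots, G7 for Lemmas 1--7 of \citet{gajane2024}. The second-moment computation G6 is no longer needed, since Eq.~\eqref{eq:z} gives $q_t(x_t)z_t^2\le\frac\gamma K|z_t|$ before any expectation is taken. The separate expansions of Eq.~\eqref{eq:model} for even and odd $m$ in G1 become one count of pairs. The shifted scores and their three propositions disappear, and the quoted regret bound is replaced by the telescoping sum in Appendix~\ref{app:potential}.

Two claims used in the original proof do not hold as stated. First, $x_t=y_t$ forces $o_t=x_t$, so that $g_t=d\ge1$ although $P_t(x_t,x_t)=1/2$. The unbiasedness asserted in G1 and G2 therefore fails. Second, for $m\ge3$ we have $g_t<0$ whenever $o_t\ne x_t$, contrary to the nonnegativity asserted in G4. Our proof shows that neither point affects the theorem: the bias is common to all arms and cancels, and Lemma~\ref{lem:potential} allows $z_t$ to have either sign.

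\section{Concluding Remarks}
We have proved the regret guarantee of MiDEX, with its original tuning and constant, from one pathwise inequality and the two first moments in Eq.~\eqref{eq:moments}. The proof also explains the rate. The reward $r_t$ carries the Borda scores scaled down by a factor of order $\gamma$. The familiar term $K\log K/\gamma$ of EXP3 thus becomes of order $K\log K/\gamma^2$, and balancing it against $\gamma T$ gives $T^{2/3}$. The choice model enters only through Lemma~\ref{lem:feedback}, so a natural next question is which other subset choice models admit a feedback transformation with the same properties.

\appendix

\section{Proof of Lemma~\ref{lem:feedback}}
\begin{proof}
By Eq.~\eqref{eq:g}, $g_t=\frac12\pm\frac1{2\rho}$ and $\rho>\frac12$, so $|g_t|\le\frac32$. If $x_t=y_t$, then $o_t=x_t$ and $g_t$ equals $d=\frac12+\frac1{2\rho}$.

Now condition on the past and on $x_t=i$, $y_t=j$ with $i\ne j$. Eq.~\eqref{eq:model} is the law of the winner of one duel between a uniformly random pair of positions. This pair holds one copy of each arm with probability $\lceil m/2\rceil\lfloor m/2\rfloor/\binom m2=\rho$. Otherwise it holds two copies of $i$ or two copies of $j$, and the fair coin makes these events equally likely. So $o_t=i$ with probability $\rho P_t(i,j)+\frac{1-\rho}2$, and $g_t$ has mean $P_t(i,j)$.
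\end{proof}

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}
\begin{proof}
By Eq.~\eqref{eq:z}, $|z_t|\le\frac{\gamma}{Kq_t(x_t)}\le1$. The inequalities $\log(1+u)\le u$ for $u>-1$ and $e^z\le1+z+z^2$ for $|z|\le1$ give
\begin{align*}
\log\frac{\tq_{t+1}(i^*)}{\tq_t(i^*)}
&=\ind(x_t=i^*)\,z_t-\log\bigl(1+\tq_t(x_t)(e^{z_t}-1)\bigr)\\
&\ge\bigl(\ind(x_t=i^*)-\tq_t(x_t)\bigr)z_t-\tq_t(x_t)\,z_t^2 .
\end{align*}
Summed over $t$, the left side equals $\log\bigl(K\tq_{T+1}(i^*)\bigr)\le\log K$. To conclude, multiply by $1-\gamma\in[0,1]$ and use
\[
(1-\gamma)\,\tq_t(x_t)\,z_t^2\le q_t(x_t)\,z_t^2\le\frac\gamma K\,|z_t|.\qedhere
\]
\end{proof}

\end{document}
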